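# A Sharp Threshold for Identifying Every Subspace in General Position from Random Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is known which families of coordinate projections determine almost every $r$-dimensional subspace of $\mathbb R^d$. We ask when a random family determines *every* subspace in general position. For $d-r$ projections onto $\ell$ random coordinates each, with $r=o(d)$, we prove a sharp threshold at $\ell=\max\{2r,\log d\}$. By contrast, $\ell=r+1$ suffices for almost every subspace once $r\ge5\log d$. We find the threshold for any linear number of projections. Unless unobserved coordinates are the obstruction, it equals the parameter count of low-rank matrix completion. We also determine asymptotically the minimum rank of a real matrix with a sparse random set of zeros.

## I. Introduction

High-dimensional data are often observed a few coordinates at a time, through a sampling pattern that is fixed in advance and reused. Pimentel-Alarcón, Boston and Nowak [1] characterized the patterns whose projections determine almost every $r$-dimensional subspace. Their condition is the count in Whiteley's theorem on lifting generic pictures [2], recently revisited in [3]. These results allow exceptions, which can be as ordinary as the space of linear trends on an integer grid.

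This paper determines how much random sampling removes all exceptions in general position at once. The main difficulty is to show that exceptions persist up to the threshold. This requires nondegenerate real solutions of a system of quadratic equations with nearly as many equations as unknowns.

The closest sharp thresholds that we know of concern the rigidity of random graphs, either at generic configurations [4], [5] or at all injective configurations on a line [6]. The configurations needed here lie on a variety determined by the pattern, and the question is whether any exist. Borrowed techniques are credited where they are used.

### Organization of the paper

Section II states the results, and Section III proves them, with one lemma deferred to the appendix. Section IV gives consequences for matrix completion. Section V restates the threshold in terms of incidence graphs.

## II. Model and main results

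Let $\Omega$ be a $d\times N$ binary matrix, and let $\omega_i\subset[d]=\{1,\dots,d\}$ be the support of its $i$th column. The *entries* of $\Omega$ are the pairs $(j,i)$ with $j\in\omega_i$. For a subspace $S\subset\mathbb R^d$, write $S_\omega$ for its projection onto the coordinates in $\omega$. We say that $\Omega$ *identifies* an $r$-dimensional subspace $S^\star$ if no other $r$-dimensional subspace $S$ satisfies $S_{\omega_i}=S^\star_{\omega_i}$ for all $i$.

Suppose $N=d-r$ and every $|\omega_i|=r+1$. By [1, Theorem 1], $\Omega$ identifies almost every $S^\star$ if and only if
$$\Big|\bigcup_{i\in I}\omega_i\Big|\ge |I|+r\quad\text{for every nonempty } I\subset[N].\tag{1}$$

Some nondegeneracy of $S^\star$ is needed, since it could be supported on $r+1$ coordinates that are never observed together. We say that $S^\star$ is in *general position* if its projection onto any $r$ coordinates is surjective. We call $\Omega$ **universal** if it identifies every $r$-dimensional subspace in general position.

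**Example 1.** Let $d=6$ and $r=2$, and take the sets $\{1,2,4\}$, $\{1,3,5\}$, $\{2,3,6\}$, $\{4,5,6\}$ of the classical complete quadrilateral. They satisfy (1). However,
$$\operatorname{span}\{\mathbf 1,(0,1,2,3,4,5)\}\quad\text{and}\quad\operatorname{span}\{\mathbf 1,(0,1,4,3,8,13)\}$$
are distinct subspaces in general position with the same four projections. This pattern is therefore not universal.

We work under the following assumptions.

- **A1.** The sets $\omega_1,\dots,\omega_N$ are independent, uniformly random $\ell$-subsets of $[d]$.
- **A2.** As $d\to\infty$, we have $N/d\to\beta\in(0,\infty)$ and $1\le r=o(d)$.

An event holds *with high probability* (w.h.p.) if its probability tends to $1$. Logarithms are natural.

> **Theorem 1.** Let A1 and A2 hold, fix $0<\epsilon<1$, and set
> $$\ell^\star=\frac{\max\{r(d+N),\ d\log d\}}{N}.$$
> If $\ell\ge(1+\epsilon)\ell^\star$, then w.h.p. $\Omega$ is universal. If $\ell\le(1-\epsilon)\ell^\star$, then w.h.p. it is not.

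For $N=d-r$, the threshold is asymptotic to $\max\{2r,\log d\}$. In that setting, [1, Theorem 2] shows that $\ell\ge\max\{2r,\ 9\log(d/\delta)+12\}$ identifies almost every subspace with probability at least $1-\delta$. The term $2r$ is not needed for that purpose: if $5\log d\le r=o(d)$, then $\ell=r+1$ already gives (1) w.h.p. (see the appendix). Theorem 1 shows that $2r$ is asymptotically exact when every subspace in general position must be identified.

Theorem 1 also shows that no constant multiple of $d$ random projections onto $r+1$ coordinates is universal. Its negative half comes from the following existence theorem.

**Theorem 2.** *Let A1 and A2 hold. Suppose $r\ge\gamma\log d$ for a constant $\gamma>0$, and $\ell/r\to\lambda_0$ with $1<\lambda_0<1+1/\beta$. Then w.h.p. there are vectors $t_1,\dots,t_d\in\mathbb R^{r+1}$ such that any $r$ of them are independent, and $r+1$ of them are dependent if and only if their indices lie in a common $\omega_i$.*

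## III. Proof of Theorems 1 and 2

Put $k=r+1$. A *solution* is a family of vectors $t_1,\dots,t_d,h_1,\dots,h_N\in\mathbb R^k$ with
$$\langle t_j,h_i\rangle=0\quad\text{for every entry }(j,i)\text{ of }\Omega.\tag{2}$$
It is *proper* if all $h_i$ are nonzero, the $t_j$ span $\mathbb R^k$, and any $r$ of the $t_j$ are independent.

**Lemma 1.** *$\Omega$ is universal if and only if it has no proper solution.*

*Proof.* Suppose $S^\star$ is in general position and $S\ne S^\star$ has the same projections. Choose $y\in S\setminus S^\star$ and a basis matrix $U$ of $S^\star$. The rows $t_j$ of $T=[\,U\mid y\,]$ span $\mathbb R^k$, and any $r$ of them are independent. Since $y_{\omega_i}\in S^\star_{\omega_i}$, the rows indexed by $\omega_i$ have rank at most $r$. They are therefore orthogonal to some $h_i\neq0$.

Conversely, take a proper solution, and let $T$ have rows $t_j$. Choose $z\in\mathbb R^k$ outside the span of every $r$ rows. Then $S_z=\{Tx:x\perp z\}$ is $r$-dimensional and in general position. Its projection onto $\omega_i$ has dimension $\min\{r,|\omega_i|\}\ge\operatorname{rank}T_{\omega_i}$, so it equals the column space of $T_{\omega_i}$. This does not depend on $z$, while nonproportional choices of $z$ give different subspaces. ∎

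We will repeatedly use one estimate. Fix $w$ columns and a set of $zd$ rows. Drawing each $\omega_i$ one element at a time and taking a union bound gives
$$\mathsf P(\text{these columns have at least } s\text{ entries in these rows})\le 2^{w\ell}z^s.\tag{3}$$

### Above the threshold

For a solution, let $Z_i=\{j:\langle t_j,h_i\rangle=0\}\supset\omega_i$. The next lemma combines the double sampling of Vapnik and Chervonenkis [7] with the following bound from [8]: $M$ polynomials of degree at most $2$ in $D$ variables have at most $\binom{2M+D}{D}$ zero patterns.

**Lemma 2.** *Fix $\alpha\in(0,1/3)$. Suppose $\ell=o(d)$ and $k(d+N)\le(1-3\alpha)N\ell$. There is a constant $\theta>0$ such that w.h.p. every solution has $|Z_i|>\theta d$ for at least $\alpha N$ columns.*

*Proof.* Fix an integer $L$ with $L^\alpha>6e$, and let $\theta=\alpha/(2L)$. Enlarge each $\omega_i$ to a set $\omega_i^+$ of size $L\ell$ by adding uniformly random rows. Let $\mathcal E$ be the event that the conclusion fails. Let $\mathcal E^+$ be the event that some solution has $|Z_i\cap\omega_i^+|\le2\ell$ for at least $(1-2\alpha)N$ columns.

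Given $\Omega\in\mathcal E$, fix a solution that witnesses it. If $|Z_i|\le\theta d$, the expected number of added rows in $Z_i$ is at most $L\ell\theta$. This number exceeds $\ell$ with probability at most $\alpha/2$. By Markov's inequality, that happens for more than $\alpha N$ such columns with probability at most $1/2$. Hence $\mathsf P(\mathcal E)\le2\mathsf P(\mathcal E^+)$.

Now condition on the sets $\omega_i^+$, so that the $\omega_i$ are independent uniform $\ell$-subsets of them. Put $D=k(d+N)$. The $LN\ell$ polynomials $\langle t_j,h_i\rangle$ with $j\in\omega_i^+$ have at most
$$\binom{3LN\ell}{D}\le(3L)^D(eN\ell/D)^D\le(3L)^De^{N\ell}$$
zero patterns. A fixed pattern of the kind required by $\mathcal E^+$ vanishes on all of $\Omega$ with probability at most $(2/L)^{(1-2\alpha)N\ell}$. Thus $\mathsf P(\mathcal E^+)\le(6eL^{-\alpha})^{N\ell}\to0$. ∎

**Lemma 3.** *Fix $\alpha,\eta,\epsilon>0$. Suppose $\ell-r\ge\alpha\ell$ and $N\ell\ge(1+\epsilon)d\log d$. W.h.p. there is no set $F\subsetneq[d]$ that contains at least $\eta N$ of the $\omega_i$ and meets each $\omega_i\not\subset F$ in fewer than $r$ rows.*

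*Proof.* Let $s=d-|F|$ and $z=s/d$. Choose a constant $z_0\in(0,1)$ such that $2z^\alpha\le e^{-z}z^{\alpha/2}$ for $z\le z_0$. The sets $F$ with $z>z_0$ contribute probability at most $2^{d+N}(1-z_0)^{\eta N\ell}\to0$.

For $z\le z_0$, each column must have either no rows or at least $\alpha\ell$ rows outside $F$. By (3), for large $d$ this has probability at most
$$e^{-z\ell}+2^\ell z^{\alpha\ell}\le e^{-z\ell}(1+z^{\alpha\ell/2})\le e^{-z(\ell-1)}.$$
These sets therefore contribute at most $\sum_{s\ge1}d^se^{-s(\ell-1)N/d}\to0$. ∎

### Below the threshold

We construct a very degenerate solution at which the equations (2) have independent gradients, and then deform it into a proper one. At this solution the Jacobian splits, up to a small error, into sparse blocks that involve vectors of constant dimension.

A *block* $G$ is a pattern with rows $[n]$, together with vectors $u_j,v_i\in\mathbb R^\kappa$ for its rows and columns. These vectors are *generic*, meaning that all their coordinates are algebraically independent. For $P\subset[n]$, a *$P$-stress* is a real matrix $W$ supported on the entries of $G$ such that
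$$\sum_jW_{ji}u_j=0\ \text{ for every column } i,\qquad\sum_iW_{ji}v_i=0\ \text{ for every row } j\notin P.$$
A column is *$P$-stressed* if some $P$-stress is nonzero on it.

**Lemma 4.** *Let $\lambda,\beta_1>0$ satisfy $\lambda<1+1/\beta_1$. There is an integer $\kappa$ with the following property, where $c=\lambda\kappa$. Let $G$ have $n\to\infty$ rows and at most $\beta_1n$ columns, which are independent copies of a random set $\sigma\subset[n]$. Suppose the law of $\sigma$ is invariant under permutations of $[n]$, that $\mathsf E|\sigma|^2=O(1)$, and that*
$$\limsup\mathsf P(|\sigma|=s)\le e^{-c}c^s/s!\quad\text{for each }s\ge1.$$
*Then for each fixed $K$, the expected number of $P$-stressed columns is $o(n)$, uniformly over deterministic sets $P$ with $|P|\le K$.*

Lemma 4 is proved in the appendix. It is a matrix completion analogue of the subcritical rank estimate in [5].

**The degenerate solution.** Assume the hypotheses of Theorem 2. Fix $\lambda>\lambda_0$ and $\beta_1>\beta$ with $\lambda<1+1/\beta_1$, and take $\kappa$ and $c$ from Lemma 4. Set
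$$m=\lfloor\ell/c\rfloor,\qquad n=\lfloor d/m\rfloor,\qquad g=\lfloor(k-m\kappa)/2\rfloor.$$
Since $m\kappa/k\to\lambda_0/\lambda<1$, both $m$ and $g$ are of order $r$. Also $n\to\infty$ and $\ell n/d\to c$.

Divide the rows into *classes* $V_1,\dots,V_m$ of size $n$, leaving fewer than $m$ rows over. Let $X_{ia}=|\omega_i\cap V_a|$. Each column $i$ independently draws a *color*, uniformly among the indices $b$ with $X_{ib}=0$, if there are any. For each $b$, only the first $\lfloor\beta_1n\rfloor$ columns that draw $b$ keep this color. All columns without a color are called *uncolored*.

The pair $(X_{i1},X_{i2})$ converges to a pair of independent Poisson($c$) variables, and $\mathsf EX_{i1}^2=O(1)$. By Chebyshev's inequality, a column misses some class with probability $1-o(1)$. The number of columns that draw a given color is thus binomial with mean $(\beta+o(1))n$. It follows that the expected number of uncolored columns is $o(N)$.

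Write $\mathbb R^k=\mathbb R^g\oplus\mathbb R^g\oplus(\mathbb R^\kappa)^m$, with possibly one further coordinate that is set to zero. Fix jointly generic vectors $u_j',v_i'\in\mathbb R^g$ and $u_j,v_i\in\mathbb R^\kappa$, and define
$$t_j^0=(u_j',\ 0,\ u_j\text{ in slot }a)\quad\text{for }j\in V_a,$$
$$h_i^0=(0,\ v_i',\ v_i\text{ in slot }b)\quad\text{for }i\text{ of color }b.$$
The other slots are zero. For leftover rows and uncolored columns, all $m$ slots are zero. A column of color $b$ misses $V_b$, so $(t^0,h^0)$ is a solution. Decoupling a Jacobian by a coloring is in the spirit of the rigid partitions of [9].

Let $G_{ab}$ be the block formed by the rows in $V_a$ and the columns of color $b$. It has no entries if $a=b$. For $b\ne a$, the probability $\mathsf P(X_{ia}=s\mid i\text{ draws }b)$ does not depend on $b$, by symmetry. Since column $i$ draws a color other than $a$ with probability $1-o(1)$,
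$$\mathsf P(X_{ia}=s\mid i\text{ draws }b)\le(1+o(1))\,\mathsf P(X_{ia}=s),$$
uniformly in $s$. Hence, given the drawn colors, Lemma 4 applies uniformly to all the blocks $G_{ab}$. Blocks with different $b$ are conditionally independent.

For a set $B$ of at most $k$ rows, let
$$I_B=\{i:|\omega_i\cap B|>g/2\}.$$

**Lemma 5.** *There are constants $C_0,\zeta>0$ such that w.h.p. the following hold.*

*(a) Any two columns share at most $r/2$ rows, and $|I_B|\le C_0$ whenever $|B|\le k$.*

*(b) If a nonempty set of entries of $\Omega$ has more than $g/2$ entries in every row and column that it uses, then it has at least $\zeta Nm$ entries.*

*Proof.* (a) Fix a small $\delta>0$. By (3), some two columns share $\delta\ell$ or more rows with probability at most $N^22^\ell(\ell/d)^{\delta\ell}$. This tends to zero because $\gamma\log d\le\ell=o(d)$. Choose a constant integer $C_0$ with $C_0g\ge4k$. Then any $C_0$ columns of $I_B$ would cover at least $2k-C_0^2\delta\ell$ rows of $B$. This exceeds $k$ for small $\delta$.

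(b) Let $w$ be the larger of the number of rows used and the number of columns used. The set has more than $wg/2$ entries. By (3), the probability that such a set exists with $w\le\zeta_0d$ is at most
$$\sum_{1\le w\le\zeta_0d}\binom dw\binom Nw2^{w\ell}\Big(\frac wd\Big)^{wg/2}\le\sum_{w\ge1}\Big(\frac{e^2N}{d}\,2^\ell\zeta_0^{\,g/2-2}\Big)^w.$$
Since $g$ is of order $\ell$, this tends to zero for a small constant $\zeta_0$. If $w>\zeta_0d$, the set has more than $\zeta_0dg/2$ entries, which is of order $Nm$. ∎

The next lemma is the central step. It says that the gradients remain independent when any $k$ rows, together with the few columns that overlap them heavily, are held fixed. As in [5], we exclude a dependency by showing that its support would have to be both large and small.

**Lemma 6.** *W.h.p. the following holds for every $B$ with $|B|\le k$. If $W$ is supported on the entries of $\Omega$ outside $B\times I_B$, and*
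$$\sum_jW_{ji}t_j^0=0\ \ (i\notin I_B),\qquad\sum_iW_{ji}h_i^0=0\ \ (j\notin B),\tag{4}$$
*then $W=0$.*

*Proof.* Suppose $W\ne0$.

*The support is large.* Any $g$ of the $u_j'$ are independent. By (4), a nonzero column of $W$ outside $I_B$ therefore has more than $g$ nonzero entries. At most $g/2$ of these lie in $B$. Likewise, using the $v'_i$, a nonzero row outside $B$ has more than $g$ nonzero entries. At most $C_0\le g/2$ of these lie in $I_B$.

Every nonzero entry lies in such a row or such a column. Deleting the rows $B$ and the columns $I_B$ thus leaves a nonempty set as in Lemma 5(b). So $W$ has at least $\zeta Nm$ nonzero entries.

*The support is small.* Suppose no column of $I_B$ has color $b$. Take slot $a$ of the column equations in (4), and slot $b$ of the row equations. They say that the restriction of $W$ to $G_{ab}$ is a $(B\cap V_a)$-stress.

Fix $\eta>0$ and a constant integer $K\ge k/(\eta m)$. For $P\subset V_a$ with $|P|\le K$, call $(a,P,b)$ *bad* if $G_{ab}$ has more than $\eta n$ columns that are $P$-stressed. Given the drawn colors, Lemma 4 bounds the probability of this by some $\delta_d\to0$. For fixed $(a,P)$, these events are independent over $b$. The probability that some $(a,P)$ is bad for more than $\eta m$ colors is thus at most
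$$d^{K+1}\,2^m\,\delta_d^{\,\eta m}.$$
This tends to zero because $m$ is at least a constant times $\log d$. Assume that this event does not occur, and that at most $\eta N$ columns are uncolored. Neither assumption depends on $B$.

Call a pair $(i,a)$ *active* if $W_{ji}\ne0$ for some $j\in V_a$. The active pairs fall into five groups.

1. Column $i$ is uncolored. There are at most $\eta Nm$ such pairs.
2. Column $i$ has the color of some column of $I_B$. There are at most $C_0\beta_1nm$.
3. We have $|B\cap V_a|>K$. There are at most $Nk/K\le\eta Nm$.
4. The triple $(a,B\cap V_a,b)$ is bad, where $b$ is the color of $i$. There are at most $\eta\beta_1nm^2$.
5. None of the above holds. Then $i$ is stressed in a block whose triple is not bad. There are at most $\eta nm^2$.

Since $nm\le d$ and $m\to\infty$, for large $d$ there are at most $C\eta Nm$ active pairs, where $C$ does not depend on $\eta$.

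By Markov's inequality, $\sum_{i,a}X_{ia}^2\le Nm/\sqrt\eta$ with probability $1-O(\sqrt\eta)$. By Cauchy–Schwarz, the active pairs then contain at most $\sqrt C\,\eta^{1/4}Nm$ entries. The leftover rows contain at most $mN\ell/d=o(Nm)$ entries in expectation.

For small $\eta$ these bounds contradict the lower bound $\zeta Nm$. The lemma therefore fails with probability at most $O(\sqrt\eta)+o(1)$, and $\eta$ is arbitrary. ∎

### Proofs of the theorems

We use Rado's theorem [10]: finitely many subspaces $E_j$ have linearly independent representatives $x_j\in E_j$ if $\dim\sum_{j\in J}E_j\ge|J|$ for every index set $J$.

*Proof of Theorem 2.* Lemma 6 with $B=\emptyset$ says that the equations (2) have independent gradients at $(t^0,h^0)$. The solutions in a suitable neighborhood of this point thus form a connected real-analytic manifold $\mathcal X$, on which all $h_i$ are nonzero.

Fix a set $B$ of $k$ rows that lies in no $\omega_i$. We claim that $\det(t_j)_{j\in B}$ is not identically zero on $\mathcal X$. For $j\in B$, let
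$$E_j=\{h_i^0: i\in I_B,\ j\in\omega_i\}^\perp.$$
This subspace contains $t_j^0$. The vectors $h_i^0$ with $i\in I_B$ are independent, because their parts $v_i'$ are. So for nonempty $J\subset B$,
$$\dim\sum_{j\in J}E_j=k-q(J),\qquad\text{where } q(J)=|\{i\in I_B:J\subset\omega_i\}|.$$
This dimension is at least $|J|$ in every case:

- If $q(J)=0$, it equals $k$.
- If $q(J)=1$, then $J\ne B$, so $|J|\le k-1$.
- If $q(J)\ge2$, then Lemma 5(a) gives $|J|\le r/2$ and $q(J)\le C_0$.

Rado's theorem gives a basis $(x_j)_{j\in B}$ of $\mathbb R^k$ with $x_j\in E_j$. Set $t_j=t_j^0+\xi x_j$ for $j\in B$, and $h_i=h_i^0$ for $i\in I_B$. The equations (2) inside $B\times I_B$ hold for every $\xi$. Moreover $\det(t_j)_{j\in B}$ is a polynomial in $\xi$ with nonzero leading coefficient, so it is nonzero for small $\xi\ne0$.

By Lemma 6, the Jacobian of the remaining equations with respect to the remaining vectors has full row rank at $(t^0,h^0)$. The implicit function theorem extends our choice to a solution that tends to $(t^0,h^0)$ as $\xi\to0$. This proves the claim.

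Finitely many nonzero analytic functions on a connected analytic manifold are simultaneously nonzero at some point. At such a point of $\mathcal X$, every $k$-set that lies in no $\omega_i$ indexes a basis. Every $k$-subset of an $\omega_i$ is dependent, because $h_i\neq0$. Finally, an $r$-set lies in at most one $\omega_i$, so it extends to a $k$-set that lies in none. It is therefore independent, and the solution is proper. ∎

*Proof of Theorem 1.* Enlarging the sets $\omega_i$ preserves universality. Hence the probability of universality is nondecreasing in $\ell$.

*Above the threshold.* We may take $\ell=\lceil(1+\epsilon)\ell^\star\rceil$. Then $\ell\to\infty$ and $\ell=o(d)$. For some constant $\alpha>0$ we also have $k(d+N)\le(1-3\alpha)N\ell$, and hence $\ell-r\ge\alpha\ell$. So Lemmas 2 and 3 apply.

Suppose there is a proper solution. Then no $Z_i$ equals $[d]$. If $|Z_i\cap Z_{i'}|\ge r$, then $h_i$ and $h_{i'}$ are proportional, so $Z_i=Z_{i'}$.

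Let $R=\lceil2/\theta\rceil$. There are fewer than $R$ distinct sets $Z_i$ of size greater than $\theta d$, since $R$ of them would cover at least $2d-R^2r>d$ rows. By Lemma 2, one such set $F$ equals $Z_i$ for at least $\alpha N/R$ columns. Every $\omega_i\not\subset F$ meets $F$ in fewer than $r$ rows. This contradicts Lemma 3, so $\Omega$ is universal by Lemma 1.

*Below the threshold.* Passing to subsequences, we may assume that the maximum in $\ell^\star$ is always attained by the same term.

Suppose that term is $d\log d$. A given row is unobserved with probability $(1-\ell/d)^N\ge d^{-1+\epsilon/2}$, and these events are pairwise negatively correlated. By Chebyshev's inequality, w.h.p. some row is unobserved. Doubling that coordinate changes any subspace in general position without changing its observed projections.

Otherwise $r\ge\gamma\log d$ for some constant $\gamma>0$. Choose $\lambda_0$ with
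$$\max\{1,\ (1-\epsilon)(1+1/\beta)\}<\lambda_0<1+1/\beta,$$
and increase $\ell$ to $\lfloor\lambda_0r\rfloor$. Theorem 2 gives a proper solution, and Lemma 1 completes the proof. ∎

## IV. Implications for low-rank matrix completion

In low-rank matrix completion (LRMC), one observes a single vector of $S^\star_{\omega_i}$ for each $i$. Completing a generic rank-$r$ matrix requires at least $r(d+N-r)$ entries, by a dimension count. A whole projection carries as much information as $r$ such vectors. Nevertheless, Theorem 1 shows that universal identification from random projections needs asymptotically the same lower bound on $N\ell$.

### Validating LRMC

The validation test of [1, Corollary 3] checks a candidate subspace against held-out columns, and is correct for almost every $S^\star$. Theorem 1 determines when it is correct for all $S^\star$ in general position.

**Corollary 1.** *Let A1 and A2 hold, and fix $0<\epsilon<1$. Each of the following holds w.h.p.*

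*(a) Suppose $\ell\ge(1+\epsilon)\ell^\star$. Let $S^\star$ and $S$ be any $r$-dimensional subspaces, possibly depending on $\Omega$, with $S^\star$ in general position. Then draw $x_1,\dots,x_N$ from an absolutely continuous distribution on $S^\star$. Almost surely, $(x_i)_{\omega_i}\in S_{\omega_i}$ for all $i$ if and only if $S=S^\star$.*

*(b) Suppose $\ell\le(1-\epsilon)\ell^\star$. There are subspaces $S\ne S^\star$ in general position such that every vector of $S^\star$, observed on any $\omega_i$, has a completion in $S$.*

In case (b), no number of additional columns observed on the same sets can reject the wrong subspace.

### Completions that are wrong everywhere

Let $\operatorname{mr}(\Omega)$ be the least rank of a real $d\times N$ matrix whose zeros are exactly the entries of $\Omega$.

**Corollary 2.** *Let A1 hold, with $N/d\to\beta\in(0,\infty)$ and $\gamma\log d\le\ell=o(d)$ for a constant $\gamma>0$. Then w.h.p.*
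$$\operatorname{mr}(\Omega)=(1+o(1))\,\frac{N\ell}{d+N}.$$

A matrix has rank at most $2\rho$ exactly when it is a difference of two matrices of rank at most $\rho$. So $N\ell=2\rho(d+N)$ is the sharp threshold below which two matrices of rank at most $\rho$ can agree on every observed entry and on no other.

### Remarks

For square matrices, Corollary 2 gives $(\tfrac12+o(1))\ell$. The elementary construction, which passes hyperplanes through generic points, gives $\ell+1$ (compare [11]). Counting zero patterns is the standard source of lower bounds on minimum rank [12], [13]. The new part is the matching construction over the reals. Both corollaries are proved in the appendix.

## V. Graphical interpretation of the problem

Let $\mathcal G(\Omega)$ be the bipartite graph with an edge for each entry of $\Omega$. A proper solution places the row vertices as points of real projective $r$-space, and the column vertices as hyperplanes, so that every edge is an incidence. Projecting the points from different centers produces the indistinguishable subspaces of Lemma 1.

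Each vertex has $r$ degrees of freedom, and each edge imposes one equation. These counts balance when the average degree $2N\ell/(d+N)$ equals $2r$. Such counts can be wrong for individual graphs, as the theorems of Pappus and Desargues show. Corollary 2 says that the count is asymptotically right for random graphs.

> *In the range of Corollary 2, the least dimension in which $\mathcal G(\Omega)$ is exactly an incidence graph of real points and hyperplanes is asymptotic to half its average degree.*

The vectors in Theorem 2 realize the paving matroid whose dependent hyperplanes are the $\omega_i$. For $N=d-r$ and $r\ge5\log d$, the same pattern identifies almost every subspace w.h.p. These realizations therefore cannot be obtained by lifting a generic configuration, which is the situation characterized in [2], [3].

## VI. Conclusions

A linear number of random projections identifies every subspace in general position once the total number of sampled coordinates passes $\max\{r(d+N),\,d\log d\}$, and this threshold is sharp. The proof requires $r=o(d)$ and does not locate the transition within a factor $1+o(1)$. In particular, it does not decide whether $\ell=2r$ itself suffices when $N=d-r$ and $r\gg\log d$.

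## Appendix

### Proof of Lemma 4

We follow the method of Coja-Oghlan et al. [14] for the rank of sparse random matrices. It combines the Aizenman–Sims–Starr scheme [15] with pinning [16].

Let $\nu(G,P)$ be the dimension of the space of $P$-stresses. These stresses are the linear dependencies among a family of vectors, one for each entry. Hence $\nu$ is supermodular in the set of columns, and adding a column of size $s$ increases it by between $0$ and $s$. Also $0\le\nu(G,P)-\nu(G,\emptyset)\le\kappa|P|$.

Fix $\beta_1<\beta_2<\tau$ with $\lambda<1+1/\tau$, and let $\pi_s=e^{-c}c^s/s!$. Let $G_n$ have rows $[n]$ and, independently for each $1\le s\le n$, a Poisson($\tau n\pi_s$) number of uniformly random columns of size $s$. We first prove that for large $\kappa$,
$$\mathsf E\,\nu(G_n,\emptyset)=o(n).\tag{5}$$

**Coupling.** Let $G'$ have rows $[n]$ and Poisson($\tau(n+1-s)\pi_s$) random columns of each size $s\ge1$.

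- Adding Poisson($\tau(s-1)\pi_s$) random columns of each size $s\le n$ gives $G_n$.
- Adding row $n+1$ and, for each $s\le n+1$, Poisson($\tau s\pi_s$) columns made of this row and $s-1$ random old rows gives $G_{n+1}$.

Fix an integer $Q$, and let $P=[p]$, where $p$ is independent and uniform on $\{0,\dots,Q-1\}$. Define
$$\Delta=\nu(G_n,P)-\nu(G',P),\qquad\Delta^+=\nu(G_{n+1},P)-\nu(G',P).$$
In either case the increment is at most the number $M$ of new entries. Each moment of $M$ is bounded independently of $n$.

**Pinning.** Let $\mathcal L_0\subset(\mathbb R^\kappa)^n$ consist of the vectors $(\sum_iW_{ji}v_i)_{j\in[n]}$, where $W$ is supported on $G'$ and satisfies the column equations. Let $\mathcal L$ be the sum of $\mathcal L_0$ and the space of vectors supported on $P$. For $A\subset[n]$, let $\mathcal L(A)$ consist of the elements of $\mathcal L$ supported on $A$.

Write $\rho(A)$ for the dimension of the projection of $\mathcal L_0^\perp$ onto the rows $A$. By duality,
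$$\dim\mathcal L(A)=\kappa|A|-\rho(P\cup A)+\rho(P).$$
The function $\rho$ is submodular, and $\mathsf E\rho(A)$ depends only on $|A|$. So the increments $\delta_s=\mathsf E\rho([s+1])-\mathsf E\rho([s])$ are nonincreasing and lie in $[0,\kappa]$. For a fixed set $A$ of size $s$ disjoint from $[Q]$, this gives
$$\mathsf E\Big[\dim\mathcal L(A)-\sum_{j\in A}\dim\mathcal L(\{j\})\Big]\le\frac1Q\sum_{p=0}^{Q-1}s(\delta_p-\delta_{p+s})\le\frac{\kappa s^2}Q.$$
The quantity in brackets is a nonnegative integer.

Call the new columns *good* if they use pairwise disjoint sets of old rows, and the union $A$ of these sets avoids $[Q]$ and satisfies $\mathcal L(A)=\bigoplus_{j\in A}\mathcal L(\{j\})$. Given their sizes, the new columns fail to be good with probability at most $\kappa M^2/Q+(M^2+MQ)/n$. This failure contributes $O(1/Q+Q/n)$ to the expectation of any quantity bounded by $M$.

**The increments.** Call an old row $j$ *frozen* if $\mathcal L(\{j\})$ is all of $\mathbb R^\kappa$. By genericity, the vector $v_i$ of a new column lies in $\mathcal L(\{j\})$ only if $j$ is frozen.

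Each increment is the dimension of the space of restrictions of $P$-stresses to the new columns. Suppose these columns are good. Then a matrix supported on them is such a restriction exactly when it satisfies their column equations, satisfies the equation of row $n+1$ if present, and vanishes on the unfrozen old rows.

Let $f_i$ be the number of frozen rows in the new column $i$. Its column equation has a solution space of dimension $(f_i-\kappa)^+$ on those rows. It permits a nonzero value in row $n+1$ exactly when $f_i\ge\kappa$. If $Y$ new columns have $f_i\ge\kappa$, the equation of row $n+1$ leaves $(Y-\kappa)^+$ degrees of freedom in these values. Thus, summing over the respective new columns,
$$\Delta=\sum_i(f_i-\kappa)^+,\qquad\Delta^+=\sum_i(f_i-\kappa)^++(Y-\kappa)^+.\tag{6}$$

Condition on $G'$ and $P$, and let $x$ be the fraction of frozen rows. Sampling rows with replacement and allowing all column sizes changes the expectations of the right sides of (6) by $o(1)$, uniformly in $x$. Let $X$ and $X'$ be independent Poisson variables with means $cx$ and $c(1-x)$. Put
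$$y=\mathsf P(X\ge\kappa),\qquad y'=\mathsf P(X\ge\kappa+1),\qquad\mu=\mathsf E(X-\kappa)^+=cxy-\kappa y'.$$

Using the identity $\mathsf E[X\varphi(X)]=cx\,\mathsf E\varphi(X+1)$, the first expression in (6) has expectation
$$\tau\,\mathsf E\big[(X+X'-1)(X-\kappa)^+\big]=\tau\big[cx(\mu+y)+c(1-x)\mu-\mu\big]=\tau c\mu+\tau\kappa y'.$$
For the second, there are Poisson($\tau c$) new columns, each with $f_i$ distributed as $X$. Its expectation is $\tau c\mu+\mathsf E(Y-\kappa)^+$, where $Y$ is Poisson($\tau cy$). The second expectation minus the first is
$$\Phi(x)=\mathsf E(Y-\kappa)^+-\tau\kappa y'.$$

**The sign of $\Phi$.** We show that $\Phi\le0$ on $[0,1]$ when $\kappa$ is large in terms of $\lambda$ and $\tau$. Let $y_0=1/(2e\tau\lambda)$.

Suppose $y\le y_0$. Then
$$\mathsf E(Y-\kappa)^+\le\mathsf E\binom Y{\kappa+1}=\frac{(\tau cy)^{\kappa+1}}{(\kappa+1)!}\le(e\tau\lambda y)^{\kappa+1}\le2^{1-\kappa}(e\tau\lambda y)^2.$$
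Markov's inequality gives $cx\ge\kappa y$, so
$$y'\ge\mathsf P(X=\kappa+1)=\frac{cx}{\kappa+1}(y-y')\ge\frac y2(y-y').$$
Hence $y'\ge y^2/3$, and $\Phi(x)\le0$ for large $\kappa$.

Suppose $y>y_0$. We have $y-y'=\mathsf P(X=\kappa)\le\kappa^{-1/2}$. Also, since $Y$ has variance at most $\tau c$,
$$\mathsf E(Y-\kappa)^+\le(\tau cy-\kappa)^++\sqrt{\tau c}\le\kappa y(\tau\lambda-1)^++\sqrt{\tau\lambda\kappa}.$$
Therefore
$$\Phi(x)\le-\kappa y\big[\tau-(\tau\lambda-1)^+\big]+(\tau+\sqrt{\tau\lambda})\sqrt\kappa.$$
The bracket is positive because $\lambda<1+1/\tau$. So again $\Phi(x)\le0$ for large $\kappa$.

Fix such a $\kappa$. We have shown that
$$\mathsf E\nu(G_{n+1},P)-\mathsf E\nu(G_n,P)\le O(1/Q)+o(1).$$
Summing over $n$ and then letting $Q\to\infty$ proves (5).

**From (5) to the lemma.** Now let $P$ be any fixed set with $|P|\le K$. Let $\phi(w)$ be the expectation of $\nu(\cdot,P)$ for $w$ independent copies of $\sigma$. Put $w_1=\lfloor\beta_1n\rfloor$ and $w_2=\lfloor\beta_2n\rfloor$.

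Fix $D$. By the law of large numbers, w.h.p. $G_n$ has more columns of each size $1\le s\le D$ than there are among $w_2$ copies of $\sigma$. We may therefore couple those copies to be columns of $G_n$. The copies of size greater than $D$ have $O(n/D)$ entries in expectation. So (5) gives $\phi(w_2)\le o(n)+O(n/D)$. Since $D$ is arbitrary, $\phi(w_2)=o(n)$.

By supermodularity, $\phi$ is convex. Thus
$$\phi(w_1)-\phi(w_1-1)\le\frac{\phi(w_2)}{w_2-w_1}=o(1).$$
A column is $P$-stressed exactly when deleting it decreases $\nu$. Each of $w_1$ columns is therefore $P$-stressed with probability $o(1)$. Using fewer columns can only decrease this probability. ∎

### Identifying almost every subspace with $\ell=r+1$

Let $N=d-r$ and $5\log d\le r=o(d)$. If (1) fails, then some $b\ge2$ columns lie in a set of $b+r-1$ rows. Put $a=d-r-b+1\ge1$ and $s=\min\{a,b-1\}$. For a given $b$, the probability of this is at most
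$$\binom{d-r}b\binom d{b+r-1}\left[\frac{\binom{b+r-1}{r+1}}{\binom d{r+1}}\right]^b\le\binom{d-r}b\binom{d-r-1}{b-2}e^{-ra(b-1)/d}.$$
The two binomial coefficients on the right equal $\binom{d-r}{a-1}$ and $\binom{d-r-1}a$, so their product is at most $d^{2s}$. Since $a(b-1)\ge s(d-r)/2$, the exponential is at most $d^{-2.4s}$ for large $d$. Each value of $s\ge1$ occurs at most twice, so the sum over $b$ tends to zero. ∎

### Proof of Corollary 1

For (a) we argue as in [1]. If $S=S^\star$, the test is passed. If $S\ne S^\star$, universality gives an $i$ with $S_{\omega_i}\ne S^\star_{\omega_i}$. Since $\dim S_{\omega_i}\le r=\dim S^\star_{\omega_i}$, the vectors $x\in S^\star$ with $x_{\omega_i}\in S_{\omega_i}$ form a proper subspace of $S^\star$. This subspace has probability zero.

For (b), Theorem 1 and Lemma 1 give a proper solution. Take two distinct subspaces $S_z$ from the proof of Lemma 1. ∎

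### Proof of Corollary 2

Fix a small $\alpha>0$, and let $k=\lfloor(1-3\alpha)N\ell/(d+N)\rfloor$. A matrix of rank at most $k$ whose zeros are exactly the entries of $\Omega$ factors into a solution with $|Z_i|=\ell=o(d)$ for all $i$. Lemma 2 excludes this w.h.p.

Conversely, fix $0<\epsilon<1/\beta$, and apply Theorem 2 with $r=\lceil(1+\epsilon)N\ell/(d+N)\rceil$. Let $h_i\neq0$ be orthogonal to the vectors indexed by $\omega_i$. If $j\notin\omega_i$, then by Lemma 5(a) the set formed by $j$ and any $r$ elements of $\omega_i$ lies in no column. It therefore indexes a basis, so $\langle t_j,h_i\rangle\ne0$. The matrix $(\langle t_j,h_i\rangle)$ has the required zeros and rank at most $r+1$. Letting $\alpha$ and $\epsilon$ tend to zero completes the proof. ∎
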